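\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,natbib}

\renewcommand{\phi}{\varphi}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{When does learning on strings need an index?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some hypotheses that are definable in monadic second-order logic (MSO) over a string cannot be learned in sublinear time with local access, unless the string has been indexed. We determine, for every MSO formula of every arity, how large the index has to be. If the string has length $n$ and the learner may look $\tau$ letters away from its examples, the optimal index has $0$, $\Theta(\log(n/\tau))$, or $\Theta(n/\tau)$ bits, and it is decidable which case applies. The lower bounds are unconditional and hold for randomized learners that may change the formula. With random access to the string, the same three cases arise up to polylogarithmic factors. Our algorithms come from a general characterization of sample compression by a compressor that does not know the concept class.
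\end{abstract}

\section{Introduction}

In the logical learning framework of \citet{GT04}, the data form a background structure $B$, and a model is a formula $\phi(\bar x;\bar y)$. Each choice of parameters $\bar v$ gives a hypothesis, which labels an instance $\bar u$ with $1$ if $B\models\phi(\bar u;\bar v)$ and with $0$ otherwise. A learner receives $t$ examples labeled by such a hypothesis. It has to find a formula of bounded complexity, and parameters for it, that reproduce the labels. As $B$ may be huge, the running time should depend on $t$ and not on the size $n$ of $B$.

\citet{GLR17} studied this problem for MSO over strings. They gave formulas that cannot be learned in sublinear time with \emph{local access}, that is, by walking along the string from the examples. They also showed that quantifier-free and unary existential formulas can be learned in this way. Finally, they proved that an index of linear size, built before the examples are known, makes the learning time independent of $n$.

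These results leave open which formulas need an index and how large it must be. The problem differs from query evaluation because the information is split between two parties. The learner sees all examples, but almost none of the string. The hypothesis can quantify over the whole string, but remembers only a few examples.

\subsection{Our Results}

We answer both questions for all MSO formulas. There is a single obstruction to local learning, which we call a \emph{trap}. It is a long sequence of instances that look alike locally, together with two hypotheses that give them alternating labels and disagree only on the middle instance. Our main result (Theorem~\ref{thm:main}) is the following trichotomy for learners that read the string up to distance $\tau$ from their examples.

\begin{center}
\begin{tabular}{lll}
\hline
formula & long traps & optimal index size in bits\\
\hline
trap-free & do not exist & $0$\\
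anchored & exist, but only boundedly many are disjoint & $\Theta(\log(n/\tau))$\\
scattered & arbitrarily many are disjoint & $\Theta(n/\tau)$\\
\hline
\end{tabular}
\end{center}

All three cases occur for unary first-order formulas, and the case of a given formula is decidable. For constant $\tau$, our learners run in expected time $O(t)$. In particular, if a formula can be learned without an index in time $o(n)$, then it can be learned in time $O(t)$ from constant-size neighborhoods of the examples. If an index of $o(n)$ bits makes the learning time independent of $n$, then so does an index that stores a constant number of positions.

The algorithms rest on a theorem that is not specific to strings (Theorem~\ref{thm:views}). Consider sample compression in which the decoder knows the structure, and hence the concept class, while the compressor has only a partial view of it. We define a \emph{flip dimension}, which generalizes the VC-dimension. If it is finite, $t$ examples can be compressed to $O(\log t)$, and under a further VC assumption to $O(1)$. If it is infinite, $\Omega(t/\log t)$ are needed.

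Finally, we prove a decidable trichotomy for learners with random access to the string (Theorem~\ref{thm:random}). It is tight up to polylogarithmic factors.

\subsection{Related Work}

Learning with local access was introduced by \citet{GR17} for structures of small degree. It was extended to counting logics by \citet{vB19} and, with an index, by \citet{vBS25}. \citet{GrR19} gave an index for unary MSO formulas on trees, and \citet{vBGR25} studied the parameterized complexity of learning MSO. The lower bounds in this line of work concern particular formulas or whole logics. We know of no earlier classification of individual formulas, and of no lower bound on the size of an index.

Closest in spirit are the query complexity trichotomies of \citet{AGS19} for regular languages and of \citet{ALP26} for regular promise problems. In the latter the possible complexities are $O(1)$, $\Theta(\log n)$ and $\Theta(n)$. Our search procedure in Section~\ref{sec:random} corresponds to its logarithmic case. In those problems there is no index, and the algorithm must compute the answer itself. A learner can leave this work to its hypothesis.

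Sample compression is due to \citet{LW86}. We obtain compression schemes from weak learners as \citet{Fre95} and \citet{MY16} do. Our weak learner uses the hybrid argument of \citet{Yao82}, in a way similar to \citet{Vad17}. The linear running time combines ideas of \citet{Sch90} and \citet{Cla95}. The lower bounds use information complexity \citep{BJKS04} and the technique of fixing coordinates to restore density \citep{GLMWZ16,CDGS18}.

\section{Preliminaries}

A string $B\in\Sigma^n$ is a structure with universe $[n]=\{1,\dots,n\}$, the order $<$, and a unary predicate for each letter. We fix an MSO formula $\phi(\bar x;\bar y)$ with $|\bar x|=k$ and $|\bar y|=\ell$. A training set $T\subseteq[n]^k\times\{0,1\}$ is \emph{$\phi$-consistent} over $B$ if some hypothesis $\phi(\bar x;\bar v)$ agrees with all its labels. The entries of its instances are the \emph{training positions}.

An \emph{$r$-bit index} is a function $\Sigma^n\to\{0,1\}^r$. A \emph{formula learner} receives $n$, the training set $T$, and the index of $B$. It outputs an MSO formula $\psi(\bar x;\bar y')$ of quantifier rank at most $q'$ and a tuple of $\ell'$ arbitrary positions, where $q'$ and $\ell'$ are constants. The learner may be randomized. It is \emph{consistent} if, for all $B$ and all $\phi$-consistent $T$, its hypothesis agrees with $T$ with probability at least $2/3$. It has \emph{radius} $\tau$ if it reads only letters at distance at most $\tau$ from training positions. A learner with local access that runs for $\tau$ steps has radius $\tau$.

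Hidden constants may depend on $\phi$, $q'$ and $\ell'$. In the lower bounds, computation and access to the index are free. If we run a learner on an input for which it was not designed, and it exceeds its bounds or does not stop, we let it return a default hypothesis. Our own learners never err, and they run on a RAM with $\Theta(\log n)$-bit words. By the first of the following known results they are also PAC learners.

\begin{theorem}[\citealp{GT04}]\label{thm:vc}
Every MSO formula, with any split of its free first-order variables into instance and parameter variables, has bounded VC-dimension on strings and on labeled binary trees.
\end{theorem}

\begin{theorem}[\citealp{Alo98}]\label{thm:pierce}
Consider a finite family of nonempty sets, each a union of at most $k$ intervals. If at most $\nu$ of them are pairwise disjoint, then some set of at most $2k^2\nu$ points meets all of them.
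\end{theorem}

\begin{theorem}[\citealp{Sim90}; see \citealp{Boj09}]\label{thm:simon}
A sequence of $N$ elements of a fixed finite monoid can be preprocessed in time $O(N)$ into $O(N\log N)$ bits, from which the product of any infix can be computed in constant time.
\end{theorem}

Take a deterministic finite automaton (DFA) for $\phi$. It reads strings in which the positions of the variables are marked. For $w\in\Sigma^*$, let $h(w)$ be the set of all pairs $(Y,\delta)$ such that $Y\subseteq\{y_1,\dots,y_\ell\}$ and $\delta$ is the state transformation induced by $w$ for some placement of exactly the variables in $Y$. Then $h$ is a morphism onto a finite monoid $M$, a variant of the power monoid of \citet{GLR17}. For every $L\ge1$, each word can be \emph{shortened} to fewer than $|M|L$ letters without changing its $h$-value or its length modulo $L$. To do so, repeatedly delete the factor between two prefixes that agree in both respects.

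A tuple of positions cuts $B$ into \emph{gaps}. These are the factors strictly between consecutive distinct entries, the prefix before the first entry, and the suffix after the last. For a morphism $\eta$, the \emph{$\eta$-type} of the tuple consists of the order relations between its entries, their letters, and the $\eta$-values of the gaps. It determines the $\eta$-types of all subtuples.

\begin{lemma}\label{lem:comp}
The $h$-type of $(\bar u,\bar v)$ determines whether $B\models\phi(\bar u;\bar v)$. The $h$-type of $(\bar u_1,\dots,\bar u_s)$ determines which labelings of these instances are $\phi$-consistent.
\end{lemma}

\begin{proof}
The first claim holds because $h(w)$ contains the transformation induced by the unmarked word $w$. For the second, take two strings with tuples of the same type, and a choice of parameters in the first. Move parameters that lie on an entry to the corresponding entry. Place the parameters of each gap in the corresponding gap so that they induce the same transformation. The DFA then labels corresponding instances alike.
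\end{proof}

\section{Three Kinds of Formulas}\label{sec:kinds}

Let $\rho=|M|$ and $L=\rho!$. An \emph{outline} is either a set $\{w\}$ with $|w|<2\rho$, or a set $\alpha\Sigma^j(\Sigma^L)^*\beta$ with $\alpha,\beta\in\Sigma^\rho$ and $0\le j<L$. The outlines partition $\Sigma^*$. Given the ends of a factor, a learner can find its outline in constant time.

Write $u_{i,a}$ for coordinate $a$ of $\bar u_i$. A sequence of instances $\bar u_i$ is \emph{uniform} if the following hold for all coordinates $a,b$.
\begin{itemize}
\item The letter at $u_{i,a}$ does not depend on $i$.
\item In each of the three cases $i<j$, $i=j$ and $i>j$, the order relation between $u_{i,a}$ and $u_{j,b}$ is the same for all such $i,j$, and the factors strictly between these two positions lie in a common outline.
\end{itemize}
Each coordinate of a uniform sequence is either constant or strictly monotone. In the second case we say that it \emph{moves}.

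\begin{definition}
For $m\ge1$, an \emph{$m$-trap} is a uniform sequence $\bar u_{-m},\dots,\bar u_m$ such that
\begin{equation}\label{eq:trap}
\{(\bar u_i,\,i\bmod 2)\mid i\ne0\}\cup\{(\bar u_0,c)\}\text{ is $\phi$-consistent for both }c\in\{0,1\}.
\end{equation}
Its \emph{span} is the union, over all moving coordinates $a$, of the closed intervals between $u_{-m,a}$ and $u_{m,a}$.

The formula $\phi$ is \emph{trap-free} if for some $m$ no string contains an $m$-trap. It is \emph{scattered} if for all $m$ and $R$ some string contains $R$ $m$-traps with pairwise disjoint spans. Otherwise it is \emph{anchored}.
\end{definition}

By \eqref{eq:trap} we have $\bar u_0\ne\bar u_1$, so spans are nonempty.

\begin{theorem}\label{thm:main}
It is decidable whether an MSO formula $\phi$ is trap-free, anchored, or scattered. Let $\tau\ge2\rho$, and let $n/\tau$ be sufficiently large. The following hold for consistent formula learners of radius $\tau$ on strings of length at most $n$.
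\begin{enumerate}
\item If $\phi$ is trap-free, no index is needed, and expected time $O(t)$ suffices.
\item If $\phi$ is anchored, $\Omega(\log(n/\tau))$ index bits are necessary. There is a learner with $O(\log(n/\tau))$ bits and expected time $O(t+\tau)$.
\item If $\phi$ is scattered, $\Omega(n/\tau)$ index bits are necessary. There is a learner with $O(n/\tau)$ bits and expected time $O(t\tau)$.
\end{enumerate}
The indexes can be computed in time $O(n)$. The lower bounds hold for every choice of the constants $q'$ and $\ell'$.
\end{theorem}

We prove decidability in this section, the lower bounds in Section~\ref{sec:lower}, and the upper bounds in Sections~\ref{sec:views} and~\ref{sec:index}.

\begin{example}\label{ex:three}
For every MSO formula $\theta(x)$, the formula $\theta(x)\wedge x\le y$ is trap-free. In a $1$-trap, one of the positive instances $u_{\pm1}$ would lie to the right of $u_0$, and then $\theta(u_0)$ would determine the label of $u_0$.

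Now let $\Sigma=\{\mathtt a,\mathtt b,\mathtt c,\mathtt d\}$. The \emph{head} of an $\mathtt a$-position is the nearest position to its left with a different letter. The middle positions of successive runs of $\mathtt a$'s form a uniform sequence if the runs are long and the heads are equally spaced at a multiple of $L$.

Consider the formula saying that the head of $x$ carries $\mathtt b$, or that it is both $y$ and the first $\mathtt d$ of the string. Heads that alternate between $\mathtt b$ and $\mathtt c$, with a $\mathtt d$ in the middle, give arbitrarily long traps. Only the run after the first $\mathtt d$ can change its label, and it does so as a whole. Hence every span contains the first $\mathtt d$, and the formula is anchored.

The hard formula of \citet{GLR17} says that the head $z$ of $x$ carries $\mathtt b$ and $z<y$, or carries $\mathtt c$ and $z\ge y$. Put $y$ on the middle head, and choose the letters of the other heads so that the labels alternate. Moving $y$ one step to the right changes only the middle label. Concatenating such strings shows that this formula is scattered.
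\end{example}

Decidability follows from the next lemma. Two traps are \emph{separated} if neither has an entry in the span of the other. Separated traps have disjoint spans.

\begin{lemma}\label{lem:threshold}
One can compute numbers $m_0$ and $R_0$ from $\phi$ with the following properties.
\begin{enumerate}
\item[(a)] If some string contains an $m_0$-trap, then for every $m$ some string contains an $m$-trap.
\item[(b)] If some string contains $R_0$ $m_0$-traps with pairwise disjoint spans, then for all $m$ and $R$ some string contains $R$ pairwise separated $m$-traps.
\end{enumerate}
\end{lemma}

Thus $\phi$ is trap-free exactly if the premise of (a) fails, and scattered exactly if the premise of (b) holds. Each premise says that a certain MSO sentence is satisfiable over strings, which is decidable.

The proof needs a pumping lemma for sequences of tuples. Let $\eta$ be a morphism to a finite monoid. A sequence of tuples $\bar z_i$ is \emph{homogeneous} if all pairs $(\bar z_i,\bar z_j)$ with $i<j$ have the same $\eta$-type.

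\begin{lemma}\label{lem:stretch}
If some string contains a homogeneous sequence $\bar z_1,\dots,\bar z_4$, then for every $R\ge2$ some string contains a homogeneous sequence of length $R$ whose pairs have the same type.
\end{lemma}

\begin{proof}
Let $a$ be a moving coordinate and $b$ any coordinate. Then $z_{i,a}\ne z_{j,b}$ for $i\ne j$, since otherwise homogeneity would make two values of $a$ equal.

Suppose that $z_{i,a}$ compares with $z_{j,b}$ in the same way for $i<j$ and for $i>j$. Then it also does so for $i=j$, because $z_{2,a}$ lies between $z_{1,a}$ and $z_{3,a}$. So all values of $b$ lie on one side of all values of $a$. Otherwise we call $a$ and $b$ \emph{interleaved}. In this case either both of their entries in $\bar z_i$ precede both of their entries in $\bar z_j$ for all $i<j$, or the same holds for all $i>j$. Interleaving is therefore an equivalence relation on the moving coordinates.

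Each class occupies a factor $C_1D_1C_2D_2C_3D_3C_4$ that contains no other entries. Here each $C_j$ reaches from the first to the last entry of one tuple in this class, and the tuples occur in increasing or in decreasing order. By homogeneity, all $C_j$ have the same letters at their entries and the same values of the gaps between them. So they have the same value $c$. Also, the factor between any two of them has the same value $d$. Hence $dcd=d$, and both $cd$ and $dc$ are idempotent.

Replace the factor of each class by $(C_1D_1)^{R-1}C_1$. Assign the copies of $C_1$ to new tuples $1,\dots,R$, in the same direction as before. Consider two new tuples $i<j$. Within a class, the gap between their copies has value $d(cd)^{j-i-1}=d$. Every other gap outside their copies is a fixed word, possibly preceded by a power of $D_1C_1$ from the class on its left and followed by a power of $C_1D_1$ from the class on its right. Each exponent is $i-1$ or $R-j$. By idempotence, the type of the pair depends only on whether $i=1$ and whether $j=R$. The same calculation applies to the original sequence with $R=4$, where all four cases occur and give the same type.
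\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Let $\eta$ be the product of $h$ with a morphism that recognizes all outlines. By Lemma~\ref{lem:comp}, the $\eta$-type of a sequence determines whether it is a trap.

(a) We prove a little more. Take an $m_0$-trap, with $m_0$ even and parameters $\bar v^0,\bar v^1$ that witness \eqref{eq:trap}. Let $\bar p$ be an arbitrary tuple of positions outside its span. For $1\le i\le m_0/2$ put
\[
\bar z_i=(\bar u_{-2i},\bar u_{-2i+1},\bar u_{2i-1},\bar u_{2i},\bar u_0,\bar v^0,\bar v^1,\bar p).
\]
In a pair $(\bar z_i,\bar z_j)$ with $i<j$, at most $8k$ entries depend on $i$ and $j$. Their letters are fixed, and so is their order relative to each other, to $\bar u_0$ and to $\bar p$. The type of the pair is thus determined by their order relative to the $2\ell$ parameters and by the values of at most $16k$ adjacent gaps. The number of possible types has a computable bound that is independent of $\bar p$. Choose $m_0$ so large that Ramsey's theorem gives a homogeneous subsequence of length four.

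Stretch this subsequence by Lemma~\ref{lem:stretch}, and read off new instances from the new tuples according to the displayed pattern. Any two new instances, together with the new $\bar v^0,\bar v^1,\bar p$, have the same type as two old ones whose indices have the same order, signs and parities. So the new instances form a trap, which is as long as we wish. Moreover, the type of $\bar p$ is unchanged, and so is the order of each instance relative to $\bar p$.

(b) Regard each $m_0$-trap as a single tuple. Choose $R_0$ so large that among $R_0$ such tuples there is a homogeneous sequence of length four. These four traps are separated. For suppose that an entry of trap $i$ lies in the span of trap $j$, where $i<j$. Then the corresponding entry of trap $1$ lies in the spans of traps $2$ and $3$, which are disjoint. The case $i>j$ is symmetric.

Lemma~\ref{lem:stretch} now gives $R$ pairwise separated $m_0$-traps. Lengthen them one at a time as in (a), with $\bar p$ listing the entries of all other traps. Each step preserves the other traps and the separation.
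\end{proof}

\section{Non-Learnability with a Small Index}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Consider a consistent formula learner that has radius $\tau\ge1$ on training sets of size at most $t$, where $t\ge2$.
\begin{enumerate}
\item[(a)] If $\phi$ is not trap-free, its index has at least $\frac12\log(t/\log t)-O(1)$ bits for some string length $O(t\tau)$.
\item[(b)] If $\phi$ is scattered and $t$ is a sufficiently large constant, then for every $R$ its index has $\Omega(R)$ bits for some string length $O(R\tau)$.
\end{enumerate}
\end{theorem}

Taking $t=\Theta(n/\tau)$ in (a) and $R=\Theta(n/\tau)$ in (b) gives the lower bounds of Theorem~\ref{thm:main}.

We begin with a communication problem. A \emph{secret} is a pair $\omega=(i,\lambda)$ with $i\in[t]$ and $\lambda\in\{0,1\}^{[t]\setminus\{i\}}$. Let $\mathcal S_t$ be the set of secrets. The \emph{test} $T_\omega$ is a random partial labeling of $[t]$. It gives $i$ a uniformly random label. Independently for each $j\ne i$, it gives $j$ the label $\lambda_j$ with probability $1/2$ and otherwise omits $j$. The omissions matter: without them, the parity of all labels would reveal the label of $i$ to anyone who knows $\omega$.

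\begin{lemma}\label{lem:oneway}
Let $f$ be a randomized map from partial labelings of $[t]$ to a set of at most $2^b$ messages. Let $1/2+\adv(\omega)$ be the best probability of guessing the label of $i$ in $T_\omega$ from $\omega$ and $f(T_\omega)$. Then the mean of $\adv$ over $\mathcal S_t$ is at most $\sqrt{2b/t}$.
\end{lemma}

\begin{proof}
Choose $\lambda\in\{0,1\}^t$ and $A\subseteq[t]$ uniformly and independently, and let $\mu=f(\lambda|_A)$. The indicators $A_1,\dots,A_t$ of $A$ are independent given $\lambda$. So the mutual information satisfies
\[
\sum_i I(A_i;\mu\mid\lambda)\le I(A;\mu\mid\lambda)\le b.
\]
Fix $i$ and the labels outside $i$, that is, a secret $\omega$. Let $P_0$, $P_1$ and $P_*$ be the distributions of $\mu$ when $i$ is labeled $0$, labeled $1$, and omitted. Write $\delta$ for total variation distance. By Pinsker's inequality, the mutual information between $A_i$ and $\mu$ at a given $\lambda$ is at least $\frac12\delta(P_{\lambda_i},P_*)^2$. Hence $\E_{i,\lambda}\,\delta(P_{\lambda_i},P_*)\le\sqrt{2b/t}$. Finally,
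\[
\adv(\omega)=\tfrac12\delta(P_0,P_1)\le\tfrac12\bigl(\delta(P_0,P_*)+\delta(P_1,P_*)\bigr).\qedhere
\]
\end{proof}

Next we hide $R$ independent secrets in a string.

\begin{lemma}\label{lem:hard}
Suppose that some string contains $R$ pairwise separated $2t$-traps, and let $\tau\ge1$. Then there are strings $B_w$, for $w\in(\mathcal S_t)^R$, of a common length $O(Rt\tau)$. For each \emph{group} $g\in[R]$ there are $t$ instances, called its \emph{slots}, and a union $Z_g$ of at most $k$ intervals. These do not depend on $w$, and the following hold.
\begin{enumerate}
\item[(i)] The sets $Z_g$ are disjoint, and $Z_g$ contains no entry of a slot of another group. The letters in $Z_g$ depend only on $w_g$. The letters outside all $Z_g$ do not depend on $w$.
\item[(ii)] The letters within distance $\tau$ of the slots do not depend on $w$.
\item[(iii)] Every outcome of $T_{w_g}$, placed on the slots of $g$, is $\phi$-consistent over $B_w$.
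\end{enumerate}
\end{lemma}

\begin{proof}
We first choose, for each outline $O$ and each value in $h(O)$, a \emph{representative} word with this value. The representatives of one outline will have a common length $O(\tau)$ and agree on their first and last $\tau$ letters. A singleton is represented by its element.

Let $O=\alpha\Sigma^j(\Sigma^L)^*\beta$. Two of the $\rho+1$ prefixes of $\alpha$ have the same $h$-value. Repeating the factor between them lengthens $\alpha$ by any multiple of $L$ without changing its value, and the same holds for $\beta$. Given $\alpha x\beta\in O$, shorten $x$ to fewer than $\rho L$ letters. Then lengthen $\beta$ by $\tau L$ letters and $\alpha$ by $\tau L+j+\rho L-|x|$ letters. The resulting words are as required.

For $w_g=(i,\lambda)$, select from trap $g$ its first and last instance and $t$ further instances, the slots. Slot $i$ is $\bar u_0$, and slot $j\ne i$ is $\bar u_{2(j-i)+\lambda_j}$. These indices increase with $j$ and lie strictly between $-2t$ and $2t$. By \eqref{eq:trap}, both completions of $\lambda$ are $\phi$-consistent on the slots.

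Cut the string at all entries of the selected instances of all traps. By uniformity and separation, the order and the letters of the cut positions do not depend on $w$. A gap inside the span of trap $g$ depends only on $w_g$, and it lies in an outline that does not depend on $w$. Replace it by the representative of its value. A gap outside all spans does not depend on $w$. Shorten it to fewer than $|M|$ letters.

Let $B_w$ be the result, and let $Z_g$ be the image of the span of trap $g$. There are $O(Rt)$ gaps, each of a fixed length $O(\tau)$, and (i) and (ii) hold by construction. The $h$-type of the cut positions is unchanged, so (iii) follows from Lemma~\ref{lem:comp}.
\end{proof}

The last ingredient is the standard way to remove the influence of a short index.

\begin{lemma}\label{lem:fix}
Let $W$ have density at least $2^{-r}$ in a product of $R$ finite sets, and let $\gamma>1$. One can fix the values of at most $r/\log\gamma$ coordinates so that the following holds for a uniformly random member of $W$ with these values. Its marginal on any $s$ unfixed coordinates is pointwise at most $\gamma^s$ times the uniform distribution.
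\end{lemma}

\begin{proof}
Choose a set $F$ of coordinates, and values for them, to maximize $\gamma^{-|F|}$ times the density of $W$ in the resulting subcube. Comparison with $F=\emptyset$ gives $\gamma^{|F|}\le2^r$. By maximality, fixing $s$ more coordinates increases the density by a factor of at most $\gamma^s$. This is the claimed bound on the marginal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the strings of Lemma~\ref{lem:hard}, with $R=1$ in (a). The traps needed in (b) exist by Lemma~\ref{lem:threshold}. Up to equivalence, the learner can output only finitely many formulas. Let $G$ be the transition monoid of the product of their DFAs.

Fix a group $g$ and the secrets of all other groups. The selected instances of $g$ cut the string into $O(t)$ gaps, and each gap takes at most $|M|$ forms as $w_g$ varies. The \emph{summary} of a hypothesis consists of
\begin{itemize}
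\item its formula;
\item the cut position or gap in which each parameter lies;
\item for each gap that contains a parameter, the $G$-values of all its forms with the parameters marked.
\end{itemize}
A summary has $b=O(\log t)$ bits, independently of $R$ and $\tau$. Together with $w_g$, it determines how the hypothesis labels the slots of $g$.

Now fix an index value and run the learner on a test placed on the slots of $g$. By (ii), the distribution of its output depends only on the test. So Lemma~\ref{lem:oneway} applies to the summary of the output.

(a) Some index value is shared by a $2^{-r}$ fraction of the secrets. Each of them has $\adv(\omega)\ge1/6$, by (iii) and consistency. Hence $2^{-r}/6\le\sqrt{2b/t}$.

(b) Choose $t$ with $|G|^k\sqrt{2b/t}\le0.1$. For each $g$, choose a set $\mathcal S^g\subseteq\mathcal S_t$ of density at least $|G|^{-k}$ on which the $G$-values of the unmarked intervals of $Z_g$ are constant. Some index value is shared by a set $W$ of density at least $2^{-r}$ in $\prod_g\mathcal S^g$. Apply Lemma~\ref{lem:fix} with $\gamma^{\ell'+1}=1.1$. If $r<R\log\gamma$, some group $g$ remains unfixed.

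Run the learner with this index value on $T_{w_g}$, where $w_g=(i,\lambda)$. Say that it \emph{succeeds} if its hypothesis, evaluated over $B_w$, labels slot $i$ as the test does. For a random $w\in W$ with the fixed values, it succeeds with probability at least $2/3$. If instead the unfixed secrets are independent and uniform in their sets $\mathcal S^{g'}$, it succeeds with probability at most $0.6$. This follows from Lemma~\ref{lem:oneway} after conditioning on all secrets except $w_g$.

In both experiments the success probability equals
\[
\sum_{T,H}\Pr[\text{the learner outputs $H$ on $T$}]\cdot\E_w\,\chi_{T,H}(w).
\]
Here $\chi_{T,H}(w)=\Pr[T_{w_g}=T]$ if $H$ labels slot $i$ over $B_w$ as $T$ does, and $\chi_{T,H}(w)=0$ otherwise. This function depends only on $w_g$ and on the at most $\ell'$ secrets $w_{g'}$ for which $Z_{g'}$ contains a parameter of $H$. Indeed, the intervals of all other groups are unmarked and have fixed $G$-values. Lemma~\ref{lem:fix} now gives $2/3\le1.1\cdot0.6$, a contradiction. Hence $r\ge R\log\gamma$.
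\end{proof}

\section{Learning from a Partial View}\label{sec:views}

In this section, $\mathcal C$ is any class of structures and $\phi(\bar x;\bar y)$ is a formula of any logic. A \emph{view} assigns a value to every finite sequence of instances over every $B\in\mathcal C$. We require that the value of $(\bar u_1,\dots,\bar u_t)$ determines the value of $(\bar u_{i_1},\dots,\bar u_{i_d})$ for all indices $i_1,\dots,i_d$. For a finite set $\Delta$ of formulas, the \emph{$\Delta$-view} lists the truth values of these formulas on all tuples of entries of the instances.

A \emph{compression scheme of size $s$} consists of a compressor and a decoder. The compressor sees only the labels of a $\phi$-consistent training set $T$ and the value of its instances. It selects a sequence of at most $s$ examples and adds at most $s$ bits. The decoder knows $B$, and turns these examples and bits into a hypothesis that agrees with $T$.

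\begin{definition}
A value $V$ of a sequence of length $d$ is \emph{flip-shattered} if, for every secret $(i,\lambda)\in\mathcal S_d$, some $B\in\mathcal C$ contains a sequence with value $V$ on which both completions of $\lambda$ are $\phi$-consistent. The \emph{flip dimension} is the supremum of all $d$ for which there is such a value.
\end{definition}

The structure $B$ may depend on the secret. If $\mathcal C$ has a single member and the value of a sequence is the sequence itself, the flip dimension is the VC-dimension.

\begin{theorem}\label{thm:views}
The following hold for training sets of size at most $t$.
\begin{enumerate}
\item[(a)] If the flip dimension is infinite, every compression scheme has size $\Omega(t/\log t)$.
\item[(b)] If it is finite, there is a scheme of size $O(\log t)$.
\item[(c)] Suppose that a $\Delta$-view has finite flip dimension, and that each formula of $\Delta$ has bounded VC-dimension on $\mathcal C$ for every split of its variables. Then there is a scheme of constant size. Its compressor uses $O(t)$ expected steps and evaluations of formulas of $\Delta$. Its hypotheses are defined by first-order formulas of bounded size over $\Delta\cup\{\phi\}$, with training positions as parameters.
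\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take a flip-shattered value of length $t$. For each secret $\omega$, place the test $T_\omega$ on the sequence that the definition provides. The input of the compressor depends only on the test, and its output can be written with $b=O(s\log t)$ bits. The decoder achieves $\adv(\omega)=1/2$ for every $\omega$. Lemma~\ref{lem:oneway} gives $b\ge t/8$.

(b) Choose $d\ge2$ larger than the flip dimension. For every value $V$ of length $d$, fix a secret $(i_V,\lambda_V)$ showing that $V$ is not flip-shattered.

A \emph{rule} consists of a sequence $S$ of $d-1$ examples from $T$ and a bounded number of bits. It assigns to each instance $\bar u$ an answer in $\{0,1,?\}$, in one of two ways specified below. The answer depends only on the bits, the labels of $S$, and the value of the instances of $S$ followed by $\bar u$. The answer is $?$ only if at most one label of $\bar u$ is $\phi$-consistent together with $S$. The rule classifies $\bar u$ by its answer or, if the answer is $?$, by the formula
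\[
\exists\bar y\Bigl(\phi(\bar u;\bar y)\wedge\bigwedge_{(\bar s,1)\in S}\phi(\bar s;\bar y)\wedge\bigwedge_{(\bar s,0)\in S}\neg\phi(\bar s;\bar y)\Bigr).
\]
The rule \emph{handles} $(\bar u,c)\in T$ if its answer is $c$ or $?$. Since $T$ is $\phi$-consistent, every handled example is classified correctly. The compressor cannot evaluate the displayed formula, but it can tell which examples a rule handles.

\medskip\noindent
\textit{Claim:} For every distribution on $T$, some rule handles a random example with probability at least $1/2+\gamma$, where $\gamma=2^{-d}/(2d)$.

\smallskip\noindent
\textit{Proof:} Draw $d$ independent examples. Let $c_1,\dots,c_d$ be their labels and $V$ the value of their instances. Also draw independent uniform bits $b_1,\dots,b_d$. Let $p_j$ be the probability that $(c_1,\dots,c_j,b_{j+1},\dots,b_d)$ agrees with $\lambda_V$ outside $i_V$. Then $p_0=2^{1-d}$.

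Suppose that $p_d\ge2^{-d}$. Then for some $i$, with probability at least $2\gamma$ we have $i_V=i$ and the labels outside $i$ equal $\lambda_V$. Fix the examples $S$ other than the $i$-th so that this bound persists. The rule answers $?$ if inserting $\bar u$ at place $i$ produces this event. By the choice of $(i_V,\lambda_V)$, at most one label of such a $\bar u$ is consistent together with $S$. On all other instances the rule gives the better of the two constant answers. It handles an example with probability at least $1/2+\gamma$.

Otherwise $p_{j-1}-p_j\ge2\gamma$ for some $j$. Fix all examples and bits other than the $j$-th so that this difference persists. The indicator of agreement becomes a function $F(\bar u,c')$ of the instance and the label at place $j$. For a random example $(\bar u,c)$ we obtain
\[
\E\bigl[F(\bar u,1-c)-F(\bar u,c)\bigr]=2\,\E\bigl[F(\bar u,b_j)-F(\bar u,c)\bigr]\ge4\gamma.
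\]
The rule answers $c'$ if $F(\bar u,c')<F(\bar u,1-c')$, and gives the better constant answer if the two values are equal. It handles an example with probability at least $1/2+2\gamma$. \hfill$\lrcorner$

\medskip
By the minimax theorem, there is a distribution on rules under which each example is handled with probability at least $1/2+\gamma$. By Hoeffding's inequality and a union bound, some list of $O(\log t)$ rules has the property that each example is handled by more than half of them. The compressor sends such a list, and the decoder takes the majority vote.

(c) Fix the bits of a rule and the labels of $S$ and $\bar u$. Whether the rule handles the example is then a fixed Boolean combination of formulas of $\Delta$ in the entries of $S$ and $\bar u$. Bounded VC-dimension is preserved by Boolean combinations and by finite unions of domains. So the sets $\{\text{rules that handle }e\}$, for $e\in T$, form a family of bounded VC-dimension. By the uniform convergence theorem \citep{VC71}, a list of constantly many rules approximates the probabilities of all these sets within $\gamma/2$. Hence a list as in (b) exists with constant length, and exhaustive search finds one in polynomial time. The table $V\mapsto(i_V,\lambda_V)$ is finite and is part of the algorithm.

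To reduce the time, define a \emph{committee} to be a rule or a list of committees. A list classifies by majority, and it handles an example if more than half of its members do. Suppose that a committee of bounded size that handles all examples can be found in expected time $O(t^c)$. There are only $t^{O(1)}$ committees of this size over $T$. So a random sample $Q$ of $O(\sqrt t\log t)$ examples has the following property with probability at least $1/2$: every such committee that handles $Q$ misses at most $\sqrt t$ examples of $T$.

Compute a committee $K_1$ for $Q$ and the set $V_1$ of examples that it misses. Then compute $K_2$ for $Q\cup V_1$ and the set $V_2$ that it misses. Restart as soon as $V_1$ or $V_2$ has more than $\sqrt t$ elements. Finally compute $K_3$ for $Q\cup V_1\cup V_2$. As $V_1$ and $V_2$ are disjoint, the list $(K_1,K_2,K_3)$ handles all of $T$. The expected time is $O(t+t^{2c/3})$. Applying this construction a constant number of times gives expected time $O(t)$, and the size remains bounded.
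\end{proof}

\section{Indexing}\label{sec:index}

We now prove the upper bounds of Theorem~\ref{thm:main}. In each case we choose a finite set $\Delta$ of MSO formulas that the learner can evaluate on training positions, and we show that the $\Delta$-view has finite flip dimension. Theorems~\ref{thm:vc} and~\ref{thm:views}(c) then give a formula learner that uses $O(t)$ expected steps and evaluations.

\begin{lemma}\label{lem:ramsey}
If the $\Delta$-view has infinite flip dimension, then for every $m$ some structure contains a sequence $\bar u_{-m},\dots,\bar u_m$ that satisfies \eqref{eq:trap} and in which all pairs $(\bar u_i,\bar u_j)$ with $i<j$ have the same value.
\end{lemma}

\begin{proof}
Pairs have finitely many values. By Ramsey's theorem, a sufficiently long flip-shattered value has $2m+1$ places on which all pairs have the same value. Apply the definition to a secret $(i,\lambda)$ in which $i$ is the middle one of these places and $\lambda$ labels the other $2m$ as in \eqref{eq:trap}.
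\end{proof}

\paragraph{Trap-free formulas.}
Let $\Delta_0$ consist of the order, the letter predicates, and for each outline $O$ the formula ``the factor between $x$ and $x'$ lies in $O$''. These can be evaluated in constant time with radius $2\rho$. A sequence as in Lemma~\ref{lem:ramsey} is uniform, so it is an $m$-trap. Hence the flip dimension is finite.

\paragraph{Anchored formulas.}
By Lemma~\ref{lem:threshold}, no string contains $R_0$ $m_0$-traps with disjoint spans. By Theorem~\ref{thm:pierce}, every string has a tuple of $2k^2R_0$ positions that meets the spans of all its $m_0$-traps. We call the entries $p_j$ of the lexicographically least such tuple the \emph{landmarks}. Each landmark is defined by an MSO formula, so it can be computed in time $O(n)$ with the corresponding DFA.

Add to $\Delta_0$ the formulas $x<p_j$ and $x>p_j$. A sequence as in Lemma~\ref{lem:ramsey} with $m=m_0$ would be a trap whose span contains no landmark. Hence the flip dimension is finite.

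To evaluate the new formulas, divide $B$ into blocks of length $\tau$. For each landmark, the index stores the number of its block. It also stores the state of its DFA before this block, and the set of states from which the suffix after the block is accepted. This takes $O(\log(n/\tau))$ bits. If the block contains a training position, the learner reads it and locates the landmark by a forward and a backward pass in time $O(\tau)$. Otherwise the block number decides all comparisons. The total expected time is $O(t+\tau)$.

\paragraph{Scattered formulas.}
This construction works for every $\phi$. Let $\Delta$ describe the order, the letters, and the $h$-values of the prefix before $x$, the suffix after $x$, and the factor between $x$ and $x'$. The value of a sequence now determines its $h$-type. By Lemma~\ref{lem:comp}, a sequence with a flip-shattered value is shattered by $\phi$. So the flip dimension is finite by Theorem~\ref{thm:vc}.

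The index stores the $h$-values of the $N=\lceil n/\tau\rceil$ blocks of length $\tau$. Group them into chunks of $\lceil\varepsilon\log N\rceil$ values, for a small constant $\varepsilon>0$. A table of $o(N)$ bits gives all infix products within a chunk. Theorem~\ref{thm:simon}, applied to the products of the chunks, takes $O(N)$ bits. All of this is computed in time $O(n)$. To evaluate a formula of $\Delta$, the learner reads at most two blocks that contain training positions and obtains the product of the full blocks in constant time. The total expected time is $O(t\tau)$.

This completes the proof of Theorem~\ref{thm:main}. For the time bounds considered by \citet{GLR17} we obtain the following.

\begin{corollary}\label{cor:time}
Consider consistent formula learners with local access. The least index size that permits a learning time polynomial in $t$ and independent of $n$ is $0$, $\Theta(\log n)$, or $\Theta(n)$ bits, according as $\phi$ is trap-free, anchored, or scattered. If a learner without an index runs in time $o(n)$ for every fixed $t$, then $\phi$ is trap-free.
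\end{corollary}

\begin{proof}
For the upper bounds take $\tau=2\rho$. The exhaustive search in Theorem~\ref{thm:views}(c) even gives deterministic learners. Conversely, a learner with running time $t^c$ has radius $t^c$. Theorem~\ref{thm:lower}(a) gives $\Omega(\log t)$ bits for length $O(t^{c+1})$, and part (b) gives $\Omega(R)$ bits for length $O(R)$. For the last claim, fix $t$ so that the bound in (a) is positive. For large $\tau$, the learner takes at most $\tau$ steps on all strings of length $O(t\tau)$, so (a) applies unless $\phi$ is trap-free.
\end{proof}

\section{Random Access}\label{sec:random}

We now let the learner read arbitrary positions. It can then examine a factor by binary search, and we change the outlines accordingly. By Ramsey's theorem, we can choose $L$ so that every word of length $L$ has a nonempty factor $e$ such that $h(e)$ is idempotent and $|e|$ divides $L$. A \emph{closed outline} is a product of at most $|\Sigma|^L+2$ languages, each of the form $\{w\}$ with $|w|\le2L$, or $W(\Sigma^L)^*W$ with $W\in\Sigma^L$.

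In this section, traps and the three kinds of formulas are defined with respect to closed outlines. Let $B^+$ be $B$ together with the child relations of a fixed balanced binary search tree on $[n]$.

\begin{theorem}\label{thm:random}
With respect to closed outlines, it is decidable whether $\phi$ is trap-free, anchored, or scattered. The following hold for consistent learners with random access on strings of length at most $n$.
\begin{enumerate}
\item[(a)] A trap-free formula can be learned in expected time $O(t\log n)$ without an index. An anchored formula can be learned in the same time with an index of $O(\log n)$ bits. The hypotheses are MSO formulas of bounded size over $B^+$.
\item[(b)] Suppose that a learner has an $r$-bit index, reads at most $\tau t^{O(1)}$ letters, and describes its hypothesis by $O(\log n)$ bits, which may be decoded in any way with full access to $B$. If $\phi$ is not trap-free and $\tau\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then $r=\Omega(\log n)$. If $\phi$ is scattered, then $(r+1)\tau\ge n/(\log n)^{O(1)}$.
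\end{enumerate}
\end{theorem}

For scattered formulas, the last learner of Section~\ref{sec:index} is thus optimal up to a polylogarithmic factor.

\begin{proof}
The proof of Lemma~\ref{lem:threshold} uses only that the outlines are finitely many regular languages. This gives decidability.

(a) We give a procedure that finds a closed outline of a given factor. Divide $B$ into windows $W_1,W_2,\dots$ of length $L$. The parts of the factor outside its full windows become at most two singletons. Let $W_a,\dots,W_z$ be the full windows, if there are any.

Maintain a set $A$ of words, initially $\{W_a\}$. For each $W\in A$, store an index $i(W)$ with $W_{i(W)}=W$, and a product of fewer than $|A|$ languages that contains $W_a\cdots W_{i(W)-1}$. Initially $i(W_a)=a$ and the product is empty. In each round, let $j$ be the largest stored index. If $W_z\in A$, put $i=z$. Otherwise find $i$ with $j\le i<z$, $W_i\in A$ and $W_{i+1}\notin A$. Let $W=W_i$. Extend the product stored for $W$ by $\{W\}$ if $i=i(W)$, and by $W(\Sigma^L)^*W$ otherwise. The result contains $W_a\cdots W_i$. If $i=z$ we are done. Otherwise add $W_{i+1}$ to $A$, with index $i+1$ and this product. There are at most $|\Sigma|^L$ rounds.

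To find $i$, descend the search tree. At a position in window $i'$, go right if $i'\le j$, or if $i'<z$ and $W_{i'}\in A$. Otherwise go left. The descent ends between two adjacent positions, having gone right at the first and left at the second. They lie in windows $i$ and $i+1$ as required.

The procedure takes time $O(\log n)$. Its result is MSO-definable in $B^+$, with one set variable for each of the boundedly many descents. In $\Delta_0$, use the formulas ``the procedure returns $O$ for the factor between $x$ and $x'$''. Theorem~\ref{thm:vc} applies, since $B^+$ is a labeled binary tree in which $<$ is definable. The first two constructions of Section~\ref{sec:index} now prove (a), with the landmarks stored exactly.

(b) We first hide the secrets from a learner that can jump. Let $N\ge1$. For each closed outline $O$ there are a \emph{reference word} of length $O(N)$ and disjoint sets of positions $D_1,\dots,D_N$ with the following property. For each $o\in[N]$, every value in $h(O)$ can be obtained by changing only letters in $D_o$.

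It suffices to show this for $W(\Sigma^L)^*W$. Write $W=\alpha e\beta$ with $e$ as above, and let $E=e^{|M|+2}$. The reference word is $\alpha E^N\beta$, and $D_o$ is the $o$-th copy of $E$. Each word of the language has the form $\alpha eYe\beta$, where $|e|$ divides $|Y|$. Shorten $Y$ to fewer than $|M||e|$ letters, keeping this divisibility. Append copies of $e$ to $eYe$ until it has length $|E|$, and write the result into $D_o$. The value is correct because $h(e)$ is idempotent.

Use these words as representatives in Lemma~\ref{lem:hard}, with one offset $o_g\in[N]$ for each group. We obtain strings $B_w$ of length $O(RtN)$, for $w\in(\mathcal S_t\times[N])^R$, that satisfy (i) and (iii). Each differs from a reference string $B^\circ$ only in the sets $D_{g,o_g}$, and all the sets $D_{g,o}\subseteq Z_g$ are disjoint.

Suppose that the learner reads at most $p$ letters and outputs at most $b$ bits on training sets of size at most $t$. Fix the most frequent index value, and let $f(T)$ be the output on $B^\circ$ with this value. With the same random choices, the run on $B_w$ is identical unless the run on $B^\circ$ reads a position of some $D_{g,o_g}$. If $w$ is uniform, the offsets are independent of the test. The expected number of positions read in these sets is then at most $p/N$.

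If $\phi$ is not trap-free, take $R=1$. Conditioning on the index value increases probabilities by a factor of at most $2^r$. Lemma~\ref{lem:oneway} gives
\[
\tfrac23\le\tfrac12+2^r\bigl(\sqrt{2b/t}+p/N\bigr).
\]
Taking $t=\lceil n^\delta\rceil$ and $N=\Theta(n^{1-\delta})$ for a small $\delta>0$ yields $r=\Omega(\log n)$.

If $\phi$ is scattered, take $R=r+1$ and apply Lemma~\ref{lem:fix} with $\gamma=2$. Some group $g$ remains unfixed. Write the contents of the fixed groups into $B^\circ$ before defining $f$, and place the test on group $g$. For an unfixed group $g'$, the event that the run reads a position of $D_{g',o_{g'}}$ involves only the coordinates $g$ and $g'$ of $w$. Its probability therefore increases by a factor of at most $4$. If the strings have length at most $n$, consistency gives
\[
\tfrac23\le\tfrac12+2\sqrt{2b/t}+4p/N.
\]
This fails for $t=1200\,b$ and $N=100\,p$. Hence $(r+1)\,tN=\Omega(n)$, where $tN\le\tau(\log n)^{O(1)}$.
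\end{proof}

\section{Conclusions}

For every MSO formula over strings, the size of the index needed for fast learning is determined by its traps. It is zero if long traps do not exist, logarithmic if boundedly many positions meet all of them, and linear otherwise. A single algorithm, applied to three different views, attains all three bounds.

Our lower bounds also apply to parameter learning, where the hypothesis must use $\phi$ itself. Our upper bounds do not, and the corresponding classification is open. For random access, we have not classified the formulas that can be learned by hypotheses without the search tree. Finally, Theorem~\ref{thm:views} applies to trees and graphs, but our pumping arguments are specific to strings. It would be interesting to know which index sizes occur on trees.

\begin{thebibliography}{99}\small

\bibitem[Aaronson et~al.(2019)]{AGS19}
S.~Aaronson, D.~Grier, and L.~Schaeffer. A quantum query complexity trichotomy for regular languages. In \emph{FOCS}, 2019.

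\bibitem[Alon(1998)]{Alo98}
N.~Alon. Piercing $d$-intervals. \emph{Discrete Comput. Geom.}, 19, 1998.

\bibitem[Amarilli et~al.(2026)]{ALP26}
A.~Amarilli, S.~F. Labbe, and C.~Paperman. Conditional membership in regular languages. arXiv:2610.16610, 2026.

\bibitem[Bar-Yossef et~al.(2004)]{BJKS04}
Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68, 2004.

\bibitem[van Bergerem(2019)]{vB19}
S.~van Bergerem. Learning concepts definable in first-order logic with counting. In \emph{LICS}, 2019.

\bibitem[van Bergerem et~al.(2025)]{vBGR25}
S.~van Bergerem, M.~Grohe, and N.~Runde. The parameterized complexity of learning monadic second-order logic. In \emph{CSL}, 2025.

\bibitem[van Bergerem and Schweikardt(2025)]{vBS25}
S.~van Bergerem and N.~Schweikardt. Learning aggregate queries defined by first-order logic with counting. In \emph{ICDT}, 2025.

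\bibitem[Boja\'nczyk(2009)]{Boj09}
M.~Boja\'nczyk. Factorization forests. In \emph{DLT}, 2009.

\bibitem[Clarkson(1995)]{Cla95}
K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42, 1995.

\bibitem[Coretti et~al.(2018)]{CDGS18}
S.~Coretti, Y.~Dodis, S.~Guo, and J.~Steinberger. Random oracles and non-uniformity. In \emph{EUROCRYPT}, 2018.

\bibitem[Freund(1995)]{Fre95}
Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Inf. Comput.}, 121, 1995.

\bibitem[G\"o\"os et~al.(2016)]{GLMWZ16}
M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM J. Comput.}, 45, 2016.

\bibitem[Grienenberger and Ritzert(2019)]{GrR19}
E.~Grienenberger and M.~Ritzert. Learning definable hypotheses on trees. In \emph{ICDT}, 2019.

\bibitem[Grohe et~al.(2017)]{GLR17}
M.~Grohe, C.~L\"oding, and M.~Ritzert. Learning MSO-definable hypotheses on strings. In \emph{ALT}, 2017. arXiv:1708.08081.

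\bibitem[Grohe and Ritzert(2017)]{GR17}
M.~Grohe and M.~Ritzert. Learning first-order definable concepts over structures of small degree. In \emph{LICS}, 2017.

\bibitem[Grohe and Tur\'an(2004)]{GT04}
M.~Grohe and Gy.~Tur\'an. Learnability and definability in trees and similar structures. \emph{Theory Comput. Syst.}, 37, 2004.

\bibitem[Littlestone and Warmuth(1986)]{LW86}
N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem[Moran and Yehudayoff(2016)]{MY16}
S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM}, 63, 2016.

\bibitem[Schapire(1990)]{Sch90}
R.~E. Schapire. The strength of weak learnability. \emph{Mach. Learn.}, 5, 1990.

\bibitem[Simon(1990)]{Sim90}
I.~Simon. Factorization forests of finite height. \emph{Theor. Comput. Sci.}, 72, 1990.

\bibitem[Vadhan(2017)]{Vad17}
S.~Vadhan. On learning vs.\ refutation. In \emph{COLT}, 2017.

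\bibitem[Vapnik and Chervonenkis(1971)]{VC71}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16, 1971.

\bibitem[Yao(1982)]{Yao82}
A.~C. Yao. Theory and applications of trapdoor functions. In \emph{FOCS}, 1982.

\end{thebibliography}

\end{document}
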